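# Online learning with dynamics: A characterization through tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which problems of online learning with dynamics are learnable, and at what rate. The dynamics may be nonlinear, stochastic and adversarially varying, and the policy class is arbitrary. For every compact convex family of losses, we show that the minimax policy regret *equals* the optimal cost of a control problem: tracking a mixture of benchmark policies whose weights move as a martingale. This holds against both oblivious and adaptive adversaries. When the losses are closed under negation, the value is within a universal constant of a sequential Rademacher term plus a tracking term, so both terms are necessary on every instance. The closest earlier characterization covers only linear systems.

We apply the identity to nonlinear control. Against an adaptive adversary, learning is possible only if averages of benchmark trajectories nearly obey the dynamics. For set-point control of a driftless system with degree of nonholonomy $r$, the minimax regret with convex costs is $\Theta(T^{(2r-1)/(3r-1)})$. We also find the exponents for strongly convex costs and for oblivious adversaries.

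## 1 Introduction

A learner deployed in a stateful environment changes the situations it will later face. Its performance is therefore measured by *policy regret* [ADT12], which compares its loss with what each benchmark policy would have lost on its own trajectory. Online Markov decision processes [EKM09] and online control [ABHKS19] are both of this form.

Bhatia and Sridharan [BS20] asked for a general theory of such problems. They bounded the minimax policy regret by a sequential Rademacher complexity plus the dynamic stability of regularized empirical risk minimization. They constructed instances on which this bound is tight, and observed that its conditions are not necessary for a given instance. Xu [Xu26] recently obtained a necessary and sufficient condition for linear systems with convex costs. To our knowledge, none was known for general dynamics.

The difficulty is that a learner can cope with dynamics in many ways. It can change policies slowly, steer back after each change, wait in a state that keeps its options open, or pay for an expensive move with earlier gains. A characterization has to account for all of these.

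We do so with the following control problem. A distribution $\mu_t$ over benchmark policies is revealed over time, and the only promise is that it is a martingale. A controller tries to make the system behave like the $\mu_t$-mixture of the benchmark trajectories, and pays the discrepancy in each round. This problem has no loss sequence to learn and no minimizer in hindsight.

**Our contributions.**

1. We prove that the minimax policy regret equals the optimal tracking cost (Theorem 1). No stability, mixing or recoverability is assumed. For symmetric losses this gives a two-term bound that is tight on every instance (Corollary 1).
2. We derive a criterion without martingales. For symmetric losses and a class of bounded complexity, learning is possible exactly when every bounded number of announced changes of mixture can be followed (Theorem 2). We also show that learnability is undecidable for finite instances, so no computable dimension can replace the tracking term.
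3. We show that nonlinearity itself obstructs learning against adaptive adversaries (Corollary 2).
4. We determine the minimax exponents for set-point control of driftless nonlinear systems. They are governed by Lie brackets (Theorem 3).
5. We show that expensive mode changes in a hybrid system enter the regret only additively (Corollary 3).

As in [BS20], the dynamics map is known, feedback is full, and the general upper bound is non-constructive.

## 2 Related work

**Learnability with dynamics.** Sequential complexities were developed for stateless problems in [RST15] and for history-dependent benchmarks in [HRS13]. Sufficient conditions with dynamics include stability [BS20], chasability [ELNS20] and decaying memory [KDK23]. The closest work is that of Xu [Xu26], whose algorithm tracks averages of counterfactual trajectories. For linear systems with unconstrained inputs and convex Lipschitz costs, Xu proves an equivalence with a switching-cost problem, up to a system-dependent factor. Our identity is exact and allows arbitrary dynamics. Restricting the reference to be a martingale is what makes this possible.

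**Posterior martingales.** The martingale of posteriors, and the duality between it and vector payoffs, come from repeated games with incomplete information [AM95, DM96]. Values of such games are written as optimization problems over martingales in [CR09, Gen15]. In online learning, minimax duality appears in [AABR09], and the posterior of the best action in [BDKP15]. For oblivious adversaries, our proof adapts these ideas. For adaptive adversaries, the posterior depends on the learner's future play, which depends in turn on the posterior. We resolve this with continuity and a fixed point, as is done in deterministic calibration [KF08].

**Switching costs and set points.** Convex optimization with few switches is studied in [CYLK20, SK21, AKST23], and steady-state benchmarks for linear control in [HHAL26]. The algorithms in Theorem 3 are standard tools from the first of these lines of work. The exponents and the matching lower bounds for nonlinear systems are new. Corollary 2 is a dynamical counterpart of the necessity of convexity for deterministic prediction [KV08].

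## 3 Online learning with dynamics

### 3.1 Problem setup

Let $\Pi$ be the benchmark class and $\mathcal U\supseteq\Pi$ the set of policies that the learner may deploy. The setting of [BS20] is $\mathcal U=\Pi$. Starting from a known state $x_1$, on round $t=1,\dots,T$:

- the learner picks $a_t\in\mathcal U$, and the adversary simultaneously picks $(z_t,\zeta_t)\in\mathcal Z_\ell\times\mathcal Z_\Phi$;
- the learner incurs $\ell(a_t,x_t,z_t)$ and observes $(z_t,\zeta_t)$;
- the state moves to $x_{t+1}=\Phi(x_t,a_t,\zeta_t,w_t)$, where $w_t$ is independent noise of known law.

Following [BS20], the deployed policy reacts to the state, but neither player's choices depend on the noise. Define the expected loss and the counterfactual loss by
$$L_t(a_{1:t},\zeta_{1:t-1},z)=\mathbb E_w\,\ell(a_t,x_t,z),\qquad \ell^\Phi_t(\pi,\zeta_{1:t-1},z)=L_t((\pi,\dots,\pi),\zeta_{1:t-1},z).$$
We usually omit $\zeta_{1:t-1}$. We write $\Delta(S)$ for the finitely supported distributions on $S$, and extend $\ell_t^\Phi$ linearly to $\Delta(\Pi)$.

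### 3.2 Minimax policy regret

The policy regret and the value of the game are
$$\mathrm{Reg}_T=\sum_{t=1}^TL_t(a_{1:t},z_t)-\inf_{\pi\in\Pi}\sum_{t=1}^T\ell_t^\Phi(\pi,z_t),\qquad \mathcal V_T=\inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\,\mathrm{Reg}_T .$$
A learner maps histories to $\Delta(\mathcal U)$. Private memory adds no power, since one can condition on the history.

An *adaptive* adversary sees $a_{1:t-1}$ before round $t$, which gives the value studied in [BS20]. An *oblivious* adversary does not. We write $\mathcal V_T^{\rm ad}$ and $\mathcal V_T^{\rm ob}$ for the two values, and statements without a superscript hold for both. An instance is *learnable* if $\limsup_T\mathcal V_T/T\le0$.

Sections 4 and 5 use two standing assumptions.

**Assumption 1 (Compactness).** For each $T$, the functions $L_1,\dots,L_T$ are bounded. For each $\varepsilon>0$, the sets $\mathcal Z_\ell$ and $\mathcal Z_\Phi$ can be rounded to finite subsets so that rounding $z$, or rounding $\zeta_{1:t-1}$, changes each $L_t$ by at most $\varepsilon$.

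**Assumption 2 (Mixtures).** The family $\{\ell(\cdot,\cdot,z):z\in\mathcal Z_\ell\}$ is closed under convex combinations.

The first assumption justifies the minimax theorem, and no bound depends on the sizes of the finite subsets. The second does not require any individual loss to be convex. Proposition 1 shows how to dispense with it.

An instance is *symmetric* if its family of losses is closed under negation. Examples are all losses bounded by one, all centered 1-Lipschitz losses, and all linear losses of norm at most one.

## 4 Characterizing the value of the game

**The tracking problem.** First a mixture $\mu_0\in\Delta(\Pi)$ is revealed. In round $t$, a controller picks $a_t$ while a reference simultaneously picks $\zeta_t$ and $\mu_t\in\Delta(\Pi)$. Write $h_t=(\mu_0;a_1,\zeta_1,\mu_1;\dots;a_t,\zeta_t,\mu_t)$ for the history. Let $\mathcal G_0=\sigma(\mu_0)$ and $\mathcal G_t=\sigma(h_{t-1},\zeta_t,\mu_t)$.

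**Definition 1 (Controllers and references).** A *controller* consists of a finite set $\mathcal U_0\subseteq\mathcal U$ and maps $q_t(h_{t-1})\in\Delta(\mathcal U_0)$ that are continuous in $\mu_{0:t-1}$ for total variation. A *reference* for this controller is a random history, taking finitely many values, such that

1. given $\mathcal G_t$, the action $a_t$ has law $q_t(h_{t-1})$;
2. $(\mu_t)$ is a martingale for $(\mathcal G_t)$.

In the oblivious model we also require that the law of $(\zeta_t,\mu_t)$ given $h_{t-1}$ does not depend on the actions.

Let $\bar L_t(z)$ be the average of $L_t(a_{1:t},z)$ over the randomness that the adversary cannot see. In the adaptive model, this is the draw $a_t\sim q_t(h_{t-1})$. In the oblivious model, it is the whole sequence $a_{1:t}$, obtained by running the controller on the realized $\mu_{0:t-1}$ and $\zeta_{1:t-1}$.

**Definition 2 (Tracking cost).** The tracking error against a mixture $\mu$, and the optimal tracking cost, are
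$$e_t(\mu)=\sup_{z\in\mathcal Z_\ell}\big[\bar L_t(z)-\ell^\Phi_t(\mu,z)\big],\qquad \mathrm{Tr}_T=\inf_{\text{controller}}\ \sup_{\text{reference}}\ \mathbb E\sum_{t=1}^Te_t(\mu_t).$$
Define $\mathrm{Tr}^\circ_T$ in the same way with $e_t(\mu_{t-1})$, so that the controller knows its target before acting.

The error compares the controller's state–action law with the $\mu$-mixture of the benchmarks' laws. For bounded losses it is twice their total variation distance. For Lipschitz losses it is their Wasserstein distance, and for linear losses it is the distance between their means.

**Theorem 1 (Value equals tracking cost).** *For every instance satisfying Assumptions 1 and 2, every horizon, and either kind of adversary,*
$$\mathcal V_T=\mathrm{Tr}_T .$$

The proof is in Appendix A. The theorem can be used in both directions. A controller that follows martingales well proves an upper bound on regret. A single martingale that is hard to follow proves a lower bound for all learners.

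Continuity matters in the adaptive model. Suppose that the first action permanently disables one of $N$ policies. An adaptive adversary then rewards only that policy, so the regret is linear. A discontinuous controller could disable the policy of least $\mu_0$-mass and appear to lose only a $1/N$ fraction of the rounds.

**Sequential Rademacher complexity.** To separate learning from control, let
$$\mathfrak R_T=\sup_{\mathbf z,\boldsymbol\zeta}\ \mathbb E_\epsilon\sup_{\pi\in\Pi}\sum_{t=1}^T\epsilon_t\,\ell_t^\Phi(\pi,\boldsymbol\zeta_{1:t-1},\mathbf z_t).$$
Here the $\epsilon_t$ are independent signs, $\mathbf z_t$ is a function of $\epsilon_{1:t-1}$, and $\boldsymbol\zeta_t$ is a function of $\epsilon_{1:t}$. This is the complexity of [BS20], except that $\boldsymbol\zeta_t$ may depend on $\epsilon_t$, because the adversary chooses $z_t$ and $\zeta_t$ together.

**Corollary 1 (Two necessary terms).** *For every instance, $|\mathcal V_T-\mathrm{Tr}_T^\circ|\le2\mathfrak R_T$. For every symmetric instance,*
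$$\tfrac14\big(\mathfrak R_T+\mathrm{Tr}^\circ_T\big)\le\mathcal V_T\le2\big(\mathfrak R_T+\mathrm{Tr}^\circ_T\big).$$
*In particular, a symmetric instance is learnable if and only if both terms are $o(T)$.*

Thus $\mathrm{Tr}^\circ_T$ takes the place of the stability term of [BS20], and unlike that term it also bounds the value from below. It vanishes for symmetric losses that ignore the state, which recovers the stateless theory.

**Proposition 1 (Removing Assumption 2).** *Replacing a family of losses by its convex hull leaves $\mathcal V_T^{\rm ob}$ and $\mathfrak R_T$ unchanged, and increases $\mathcal V_T^{\rm ad}$ by at most $2\mathfrak R_T$. For a symmetric family, the increase is at most a factor of three.*

Both statements are proved in Appendix B.

## 5 Criteria for learnability

To decide only whether an instance is learnable, a simpler tracking problem suffices. In the *$k$-phase problem*, the adversary announces $\nu_t\in\Delta(\Pi)$ before round $t$ and changes it at most $k-1$ times. It also chooses the $\zeta_t$. The controller need not be continuous, and it pays $\sum_te_t(\nu_t)$. Let $S_T(k)$ be the minimax expected cost, against the same kind of adversary as in $\mathcal V_T$.

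Let $\mathfrak R_k^*$ be the ordinary sequential Rademacher complexity of depth $k$ in which each node of the tree may carry any function $\pi\mapsto\ell_t^\Phi(\pi,\zeta_{1:t-1},z)$, for any $t$. For bounded losses, $\mathfrak R_k^*=o(k)$ whenever $\Pi$ is finite, or totally bounded uniformly over these functions.

**Theorem 2 (Finitely many changes).** *For a symmetric instance with $|\ell|\le1$, and all $k$ and $T$,*
$$S_T(k)\le3kT\,(\mathcal V_T/T)^{1/k}\qquad\text{and}\qquad\mathcal V_T\le S_T(k)+2\lceil T/k\rceil\,\mathfrak R_k^* .$$
*Hence, if $\mathfrak R^*_k=o(k)$, the instance is learnable if and only if $S_T(k)=o(T)$ for every fixed $k$.*

So a learner that competes with *fixed* policies can already follow any bounded number of changes between their mixtures. One might hope to simplify this criterion further, to a combinatorial dimension. The next result rules out any computable one.

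**Proposition 2 (Undecidability).** *No algorithm decides whether an instance with finitely many states and adversarial moves, rational transition probabilities, losses in $\{-1,0,1\}$ and two policies is learnable.*

The proofs are in Appendix C.

## 6 Examples

We now evaluate the tracking cost for three kinds of nonlinear system. All norms are Euclidean. The proofs are in Appendix D.

### 6.1 Online non-linear control

Let $x_{t+1}=\Phi(x_t,u_t,\zeta_t)$ be deterministic, affine in the input $u$, and $\Lambda$-Lipschitz in $(x,u)$. Inputs lie in a compact convex set. Suppose that the costs include all linear functions of $(x,u)$ of norm at most one.

**Corollary 2.** *Fix $\zeta_{1:T}$ and $\mu\in\Delta(\Pi)$, and let $(\bar x_t,\bar u_t)$ be the $\mu$-average of the benchmark trajectories. Then*
$$\mathcal V_T^{\rm ad}\ \ge\ \frac1{1+\Lambda}\sum_{t<T}\big\|\bar x_{t+1}-\Phi(\bar x_t,\bar u_t,\zeta_t)\big\| .$$

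The right side vanishes for linear systems, but it grows linearly for very simple nonlinear ones. For example, take two policies that bring an Euler-discretized pendulum to rest at different angles. The holding torque is not affine in the angle, so this class is not learnable against an adaptive adversary.

Nonlinear costs have the same effect. Let $x_1=0$ and $x_{t+1}=u_t\in[-1,1]$, with constant policies. If $|x_t|\ge\frac12$, the adversary plays the cost $(1+\operatorname{sign}(x_t)x)/2$. Otherwise it plays $(1-|x|)/2$. From round two on, the learner pays at least $\frac14$ more than the average of the policies $\pm1$, so $\mathcal V_T^{\rm ad}\ge(T-1)/4$.

This instance meets the hypotheses of the $\widetilde O(\sqrt T)$ bound for nonlinear control in [BS20, Corollary 4]. That bound relies on a hidden random perturbation, and it cannot hold against adaptive adversaries. ♣

### 6.2 Online control of nonholonomic systems

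Let $X_1,\dots,X_m$ be smooth vector fields on $\mathbb R^d$ that are bounded and have bounded first derivatives. The learner chooses an input with $\|u_t\|\le1$, and $x_{t+1}$ is the time-one flow of $\sum_iu_{t,i}X_i$ from $x_t$. The *degree of nonholonomy* at $x$ is the least $r$ such that the Lie brackets of length at most $r$ span $\mathbb R^d$ at $x$. Assume that it equals $r\ge2$ throughout a closed ball $K$ containing $x_1$.

For each set point $y\in K$, a benchmark policy steers to $y$ in a bounded number of steps and then uses $u=0$. In the *convex* case, the adversary may choose any convex 1-Lipschitz cost $c_t(x,u)$. In the *strongly convex* case, $c_t(\cdot,0)$ must also be $\alpha$-strongly convex on $K$, for a sufficiently small constant $\alpha>0$.

**Theorem 3 (Lie brackets determine the rate).** *As $T\to\infty$, the minimax policy regret has the following order.*

| Adversary | Convex costs | Strongly convex costs |
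|---|---|---|
| Adaptive | $T^{(2r-1)/(3r-1)}$ | $T^{(r-1)/(2r-1)}$ |
| Oblivious | $T^{1/2}$ | $T^{(r-1)/(3r-1)}$ |

*The upper-left entry is tight up to constants, and the others up to a factor $O(\log T)$. Constants depend on the system, $K$ and $\alpha$.*

The unicycle, with $X_1=(\cos x_3,\sin x_3,0)$ and $X_2=(0,0,1)$, has $r=2$. Its exponents are $3/5$ and $1/3$ against adaptive adversaries, and $1/2$ and $1/5$ against oblivious ones.

Bhatia and Sridharan asked whether logarithmic rates can be obtained in their general framework. Theorem 1 has no additive slack, so it captures such rates whenever they hold. The last column shows that controllability and strong convexity together do not guarantee them. ♣

### 6.3 Hybrid systems with expensive mode changes

Consider a plant with finitely many modes, such as gears. In mode $j$ it can hold any set point in a region $O_j$ of the unit ball $B\subset\mathbb R^d$. The regions overlap by $\rho>0$: for every $y\in B$, some $O_j$ contains all points of $B$ within distance $\rho$ of $y$. A policy is a pair $(j,y)$ with $y\in O_j$, and the loss is
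$$\langle z_t,y_t\rangle+\|y_t-y_{t-1}\|+\tau\,\mathbb I[j_t\ne j_{t-1}],\qquad\|z_t\|\le1 .$$
The last two terms are absent in round one.

**Corollary 3.** *In every dimension, $\mathcal V_T^{\rm ad}\le2\sqrt T+64\,\tau/\rho^2$.*

For fixed overlap, a mode change can cost as much as $\sqrt T$ without affecting the rate. Charging mode changes to the path length of gradient descent gives only $O(\sqrt{\tau T})$, because an adversary can drive the iterates back and forth. A bounded martingale makes few such crossings, and by Theorem 1 only martingales need to be followed. ♣

# Appendices

## A Proof of Theorem 1

Fix $\varepsilon>0$, and let $\mathcal Z'=\mathcal Z'_\ell\times\mathcal Z'_\Phi$ be the finite set given by Assumption 1.

### A.1 From a learner to a controller

Let $d(z,z')$ be the supremum of $|L_t(a_{1:t},\zeta_{1:t-1},z)-L_t(a_{1:t},\zeta_{1:t-1},z')|$ over $t\le T$ and all other arguments.

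**Lemma 1.** *There is a learner that uses finitely many actions, has action probabilities that are $d$-continuous in $z_{1:t-1}$, and has expected regret at most $\mathcal V_T+8\varepsilon T$.*

*Proof.* Take a learner $A$ with regret at most $\mathcal V_T+\varepsilon$. On inputs from $\mathcal Z'$ it reaches finitely many histories, so it uses a finite set $\mathcal U_0$. Define it arbitrarily in $\Delta(\mathcal U_0)$ on all other histories, and mix each of its moves with a little of the uniform law on $\mathcal U_0$. It now has full support, and regret at most $\mathcal V_T+2\varepsilon$ on $\mathcal Z'$.

For $z'\in\mathcal Z'_\ell$, let $\kappa(z'\mid z)\propto(2\varepsilon-d(z,z'))_+$. The normalizer is at least $\varepsilon$, so $\kappa$ is continuous in $z$. The new learner rounds $\zeta_t$, draws $z'_t\sim\kappa(\cdot\mid z_t)$, and feeds the result to $A$. Then $A$ faces a randomized adversary of the same kind. Each loss changes by at most $3\varepsilon$, so the regret increases by at most $6\varepsilon T$.

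For fixed instances, this learner plays $a_{1:t}$ with probability
$$P_t=\sum_{z'_{1:t-1}}\ \prod_{s<t}\kappa(z'_s\mid z_s)\prod_{s\le t}A(a_s\mid a_{1:s-1},z'_{1:s-1},\zeta'_{1:s-1}),$$
where $\zeta'_s$ is the rounding of $\zeta_s$. This quantity is positive and continuous in $z_{1:t-1}$. Hence the action probabilities $P_t/P_{t-1}$ are continuous. ∎

Our controller simulates this learner. After round $t$, it feeds the learner $(\hat z_t,\zeta_t)$, where $\hat z_t$ is the convex combination of the losses in $\mathcal Z'_\ell$ with weights proportional to
$$\exp\Big(M\big[\bar L_t(z)-\ell^\Phi_t(\mu_t,z)\big]\Big),\qquad M=\varepsilon^{-1}\log(2|\mathcal Z'_\ell|).$$
This combination exists by Assumption 2. An exponentially weighted average is within $M^{-1}\log|\mathcal Z'_\ell|$ of the maximum, so
$$\bar L_t(\hat z_t)-\ell_t^\Phi(\mu_t,\hat z_t)\ge e_t(\mu_t)-2\varepsilon .\tag{1}$$
By induction on $t$, the quantities $q_t$, $\bar L_t$ and $\hat z_t$ are continuous in the mixtures. So this is a controller.

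Fix any reference, and turn it into an adversary. The adversary draws $\mu_0$. In round $t$ it draws $(\zeta_t,\mu_t)$ from its conditional law given $h_{t-1}$, and plays $(\hat z_t,\zeta_t)$. The resulting play has the law of the reference. In the oblivious model, neither these draws nor $\bar L_t$ depend on the realized actions, so this adversary is oblivious.

The best policy is at least as good as the mixture $\mu_T$. Therefore
$$\mathcal V_T+8\varepsilon T\ \ge\ \sum_t\mathbb E\big[L_t(a_{1:t},\hat z_t)-\ell^\Phi_t(\mu_T,\hat z_t)\big]=\sum_t\mathbb E\big[\bar L_t(\hat z_t)-\ell^\Phi_t(\mu_t,\hat z_t)\big].$$
For the first term of the equality, condition on $\mathcal G_t$ in the adaptive model and on $(\mu_{0:t},\zeta_{1:t})$ in the oblivious model. For the second, note that $\hat z_t$ and $\zeta_{1:t-1}$ are $\mathcal G_t$-measurable and that $\mathbb E[\mu_T\mid\mathcal G_t]=\mu_t$. By (1), $\mathrm{Tr}_T\le\mathcal V_T+10\varepsilon T$.

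### A.2 From a controller to a learner

Fix a controller $q$ with action set $\mathcal U_0$ and worst-case cost $W$. Restrict the learner to $\mathcal U_0$ and the adversary to $\mathcal Z'$, and let $\mathcal V'$ be the value of this finite game. A learner can round its inputs, so $\mathcal V_T\le\mathcal V'+4\varepsilon T$.

By the minimax theorem and perfect recall, there is a behavioral strategy $p$ for the adversary against which every restricted learner has expected regret at least $\mathcal V'$. In the oblivious model, $p$ ignores the actions.

For each sequence in $(\mathcal Z')^T$, fix a policy $\pi^*$ whose total counterfactual loss is within $\varepsilon$ of the infimum. These policies form a finite set $\Pi_0$. We would like to run the controller on the posterior of $\pi^*$. That posterior depends on how the learner plays, so we construct both at once.

Write $g_t=(a_s,z_s,\zeta_s)_{s\le t}$. Call $n_0=\emptyset$ and $n_t=(g_{t-1},z_t,\zeta_t)$ *positions*. An *assignment* $\mu$ attaches an element $\mu(n)\in\Delta(\Pi_0)$ to every position $n$. Each assignment defines a learner, which draws $a_t$ from $q_t(h_{t-1})$ with $\mu_s=\mu(n_s)$.

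Define a new assignment $\Gamma\mu$ by
$$(\Gamma\mu)(n_T)=\delta_{\pi^*(n_T)},\qquad(\Gamma\mu)(n_t)=\sum_{a}q_t(h_{t-1})(a)\sum_{z,\zeta}p(z,\zeta\mid g_t)\,\mu(g_t,z,\zeta)\quad(t<T),$$
where $g_t$ is $n_t$ completed by $a_t=a$. For $t=0$ there is no sum over $a$.

The assignments form a finite product of simplices, and $\Gamma$ is continuous because the controller is. Brouwer's theorem gives a fixed point $\mu$. Let its learner play against $p$. Backward induction shows that $\mu_t=\mu(n_t)$ is the conditional law of $\pi^*$ given $n_t$.

The resulting history is a reference for $q$. Indeed, given $n_t$, the action $a_t$ has law $q_t(h_{t-1})$ and $\mu_{t+1}$ has mean $\mu_t$. Both of these are $\mathcal G_t$-measurable, and $\mathcal G_t\subseteq\sigma(n_t)$. In the oblivious model, $\mu_t$ is the posterior given the instances alone, so the additional requirement holds too.

Now condition on $n_t$ in the adaptive model, and on $(z_{1:t},\zeta_{1:t})$ in the oblivious model. In both cases,
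$$\mathbb E\big[L_t(a_{1:t},z_t)-\ell_t^\Phi(\pi^*,z_t)\big]=\mathbb E\big[\bar L_t(z_t)-\ell_t^\Phi(\mu_t,z_t)\big]\le\mathbb E\,e_t(\mu_t).$$
Summing over $t$ gives $\mathcal V'\le W+\varepsilon$. Hence $\mathcal V_T\le\mathrm{Tr}_T+5\varepsilon T$. Letting $\varepsilon\to0$ in both directions proves the theorem. ∎

## B Proofs of Corollary 1 and Proposition 1

We use sequential symmetrization [RST15, HRS13] in the following form.

**Lemma 2.** *Let $(z_t,\zeta_t)$ be adapted to a finite filtration $(\mathcal G_t)$. Given $\mathcal G_{t-1}$, let $z'_t$ be a copy of $z_t$ that is independent of everything else. Then, for either sign,*
$$\mathbb E\sup_\pi\ \pm\sum_t\big[\ell_t^\Phi(\pi,z_t)-\ell_t^\Phi(\pi,z'_t)\big]\le2\mathfrak R_T .$$

*Proof.* Generate the process as follows. At step $t$, use fresh random seeds to draw two independent continuations, with loss instances $z_t^+$ and $z_t^-$. A fair sign $\epsilon_t$ selects the continuation that is followed, and the other supplies $z'_t$. The summand is then $\epsilon_t[\ell_t^\Phi(\pi,z_t^+)-\ell_t^\Phi(\pi,z_t^-)]$.

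Once the seeds are fixed, $z_t^\pm$ is a function of $\epsilon_{1:t-1}$ and $\zeta_t$ is a function of $\epsilon_{1:t}$. Split the supremum in two. Each part has mean at most $\mathfrak R_T$, after replacing $\epsilon$ by $-\epsilon$ where needed. ∎

**Proof of Corollary 1.** Fix a controller, a reference and a sign. Let $z_t$ be a $\mathcal G_t$-measurable near-maximizer of $\pm[\ell_t^\Phi(\mu_t,z)-\ell_t^\Phi(\mu_{t-1},z)]$. By the martingale property,
$$\mathbb E\,\ell_t^\Phi(\mu_t,z_t)=\mathbb E\,\ell_t^\Phi(\mu_T,z_t),\qquad\mathbb E\,\ell_t^\Phi(\mu_{t-1},z_t)=\mathbb E\,\ell_t^\Phi(\mu_T,z'_t).$$
Lemma 2 therefore gives
$$\sum_t\mathbb E\sup_z\ \pm\big[\ell_t^\Phi(\mu_t,z)-\ell_t^\Phi(\mu_{t-1},z)\big]\le2\mathfrak R_T .$$
Hence $\mathbb E\sum_te_t(\mu_t)$ and $\mathbb E\sum_te_t(\mu_{t-1})$ differ by at most $2\mathfrak R_T$. The first claim follows from Theorem 1.

Now suppose the instance is symmetric, so that $e_t\ge0$. Given trees $(\mathbf z,\boldsymbol\zeta)$, let the adversary draw the signs and play $\boldsymbol\zeta_t$ together with the loss $-\epsilon_t\ell(\cdot,\cdot,\mathbf z_t)$. This adversary is oblivious, and every learner has expected loss zero against it. Thus $\mathcal V_T\ge\mathfrak R_T$. It follows that
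$$\mathfrak R_T+\mathrm{Tr}^\circ_T\le\mathcal V_T+3\mathfrak R_T\le4\mathcal V_T .$$
The upper bound is immediate from the first claim. ∎

**Proof of Proposition 1.** The expression defining $\mathfrak R_T$ is convex in the loss at each node. So mixtures can be removed one node at a time without decreasing it.

When the adversary plays a mixture $p_t$ of losses, the learner draws $z_t\sim p_t$ after the round and feeds it to a learner for the original family. Its own expected loss is unchanged. Against an oblivious adversary, the expected total loss of each fixed policy is also unchanged, so the value does not increase.

Against an adaptive adversary, which we may take to be deterministic, the comparator term changes by at most
$$\mathbb E\sup_\pi\sum_t\big[\ell_t^\Phi(\pi,z_t)-\ell_t^\Phi(\pi,p_t)\big].$$
This is at most $2\mathfrak R_T$ by Jensen's inequality and Lemma 2. The last claim follows because the proof of $\mathcal V_T\ge\mathfrak R_T$ did not use Assumption 2. ∎

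## C Proofs of the criteria for learnability

### C.1 Proof of Theorem 2

**First inequality.** Since $S_T(k)\le2T$, we may assume $\mathcal V_T<T$. Take $V\in(\mathcal V_T,T]$ and a learner with regret at most $V$. Set $\eta=(V/T)^{1/k}$ and $\omega_j=\eta^{k-j}$.

The controller simulates this learner. After a round $t$ of phase $j$, it feeds the learner $\zeta_t$ and $\omega_j$ times a loss that attains $e_t(\nu_t)$. If the supremum is not attained, a near-maximizer serves, with arbitrarily small error. The scaled loss belongs to the family by symmetry and Assumption 2.

Fix $j$. Consider the adversary that follows this simulation through phase $j$ and plays the zero loss afterwards. In the oblivious model it is oblivious, since $e_t$ does not depend on the realized actions. Compare the learner with the mixture announced in phase $j$, or with any policy if that phase never begins.

Each earlier round contributes at least $-2\omega_{j-1}$, and later rounds contribute zero. Phase $j$ contributes $\omega_jE_j$ in expectation, where $E_j$ is the expected tracking cost of that phase. Therefore
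$$E_j\le V/\omega_j+2\eta T\le3\eta T .$$
Sum over $j$ and let $V\downarrow\mathcal V_T$.

**Second inequality.** Divide time into at most $k$ blocks of length $\lceil T/k\rceil$, padding with zero losses. The average counterfactual loss over a block is a convex combination of the functions that define $\mathfrak R_k^*$. As in Proposition 1, convex combinations do not increase this complexity.

By [RST15], the value of a stateless game is at most twice its sequential Rademacher complexity. Assumption 1 supplies the compactness that this requires. So there is a rule that chooses a mixture for each block from the earlier block averages, with regret arbitrarily close to at most $2\mathfrak R_k^*$ on every sequence.

Announce these mixtures $\nu_t$ to a nearly optimal $k$-phase controller, and write
$$\mathrm{Reg}_T=\sum_t\big[L_t(a_{1:t},z_t)-\ell_t^\Phi(\nu_t,z_t)\big]+\Big[\sum_t\ell_t^\Phi(\nu_t,z_t)-\inf_\pi\sum_t\ell_t^\Phi(\pi,z_t)\Big].$$
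Up to arbitrarily small errors, the first sum has mean at most $S_T(k)$ and the bracket is at most $2\lceil T/k\rceil\mathfrak R_k^*$.

For the final claim, divide both inequalities by $T$ and let $T\to\infty$. In the second, then let $k\to\infty$. ∎

### C.2 Proof of Proposition 2

It is undecidable whether a probabilistic finite automaton with rational transitions accepts some word with probability greater than $\frac12$ [Paz71, GO10]. Given an automaton, let $\mathcal Z_\Phi$ be its alphabet together with two new symbols $\#$ and $\bot$. Let $\mathcal U=\Pi=\{1,2\}$. The loss depends only on the state.

The first action selects a branch permanently. Branch 2 always has loss zero. Branch 1 runs the automaton on the subsequent letters, with loss zero, until a new symbol appears. On $\#$ it enters an absorbing state, whose loss is $-1$ if the automaton accepts and $+1$ otherwise. On $\bot$ it enters the absorbing state with loss $+1$.

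If no word is accepted with probability above $\frac12$, then branch 2 has zero regret on every sequence. Suppose instead that a word $w$ is accepted with probability $p>\frac12$. Against a fair choice between the continuations $w\#$ and $\bot$, either branch has expected regret at least $(p-\frac12)(T-|w|-2)$. So the instance is learnable exactly when no such word exists. ∎

## D Details of examples

Restricting the adversary can only decrease the value. For lower bounds we may therefore apply Theorem 1 to a compact convex subfamily of costs. A martingale that ignores the actions gives a reference for every controller.

### D.1 Proof of Corollary 2

Restrict the adversary to linear costs and to the finitely many given $\zeta_t$. Use the reference that plays $\zeta_{1:T}$ and keeps $\mu_t=\mu$.

The state $x_t$ is determined by $h_{t-1}$. With $\hat u_t=\mathbb E[u_t\mid h_{t-1}]$, the error is $e_t=\|(x_t-\bar x_t,\hat u_t-\bar u_t)\|$. Since $\Phi$ is affine in the input, $\mathbb E\,x_{t+1}=\mathbb E\,\Phi(x_t,\hat u_t,\zeta_t)$. Hence
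$$\|\bar x_{t+1}-\Phi(\bar x_t,\bar u_t,\zeta_t)\|\le\mathbb E\,e_{t+1}+\Lambda\,\mathbb E\,e_t .$$
Sum over $t$ and apply Theorem 1. ∎

### D.2 Proof of Theorem 3

Put $\gamma=1/r\le\frac12$. The constants $c,C>0$ may change from line to line. Let $D(x,x')$ be the infimum of $\sum_t\|u_t\|$ over input sequences that lead from $x$ to $x'$. This is a metric, possibly with infinite values, and $\|x-x'\|\le CD(x,x')$.

We use two standard facts of sub-Riemannian geometry [NSW85, Mon02, Jea14].

**(G1) Steering.** *There is $n_0$ such that any $x,x'\in K$ can be joined in at most $n_0$ steps with $\sum_t\|u_t\|\le C\|x-x'\|^\gamma$.*

Locally, this is the proof of Chow's theorem by commutators of flows. It joins nearby points by a bounded number of flows of the $\pm X_i$, each of duration $O(\|x-x'\|^{1/r})$. Compactness and convexity of $K$ make the statement global.

**(G2) Ball-box estimate.** *There are an interior point $x_0$ of $K$ and a smooth map $\lambda$ into $\mathbb R^d$, with $v=\lambda(x_0)$ a unit vector, such that for $x,x'$ near $x_0$,*
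$$|\langle\lambda(x),x'-x\rangle|\le C\big(D(x,x')^r+\|x'-x\|^2\big).\tag{2}$$

To see this, choose $x_0$ at which the span of the brackets of length at most $i$ has locally constant dimension for every $i$. Such points are dense. Take an adapted frame of brackets $Y_1,\dots,Y_d$, where $Y_d$ has length $r$. Write $x'$ as the time-one flow of $\sum_i\xi_iY_i$ from $x$. The ball-box theorem gives $|\xi_d|\le CD(x,x')^r$, uniformly near $x_0$. The coordinate $\xi_d$ is smooth in $(x,x')$, vanishes on the diagonal, and has nonzero gradient $\lambda(x)$ in $x'$ there. Taylor's theorem and a rescaling give (2).

#### Lower bounds

For oblivious adversaries and convex costs, restrict to linear costs. These are symmetric, so $\mathcal V_T^{\rm ob}\ge\mathfrak R_T\ge c\sqrt T$. The other three bounds use a common reference.

**The reference.** Take a radius $s\le s_0$, where $s_0$ is a small constant, and an integer $2\le k\le\sqrt T$. Put $\delta=s/k$. Form $k^2$ consecutive blocks of length $b=\lfloor T/k^2\rfloor$.

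Let $m_t$ start at zero and move by $\pm\delta$, with equal probability, between consecutive blocks until it reaches $\pm s$. At all other times it stays constant. Let $\mu_t$ be the mixture of the set points $x_0\pm sv$ with mean $y_t=x_0+m_tv$. This is a martingale.

By Chebyshev's inequality, the walk has stopped after $i$ steps with probability at most $i/k^2$. It therefore makes at least $k^2/4$ moves in expectation.

In the strongly convex case, let $H\ge0$ be a convex Lipschitz function that equals $\|x-x_0\|^2$ on $K$, and put $\iota=1$. In the convex case, put $H=0$ and $\iota=0$. The costs below are multiplied by a fixed constant that makes them 1-Lipschitz, and $\alpha$ is at most twice this constant. We suppress this factor. The first $n_0$ rounds, in which the benchmarks are still moving, contribute $O(1)$.

**Adaptive adversary.** Use the costs $\|u\|+\langle z,x-x_0\rangle+H(x)$ with $\|z\|\le1$. For $t>n_0$,
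$$e_t(\mu_t)\ge\mathbb E\big[\|u_t\|\mid h_{t-1}\big]+\|x_t-y_t\|-\iota s^2 .$$

Consider two consecutive blocks between which the reference moves. If $\|x_t-y_t\|>\delta/8$ throughout one of them, that block contributes at least $\delta b/8$. Otherwise there are times $t<t'$, one in each block, at which the state is within $\delta/8$ of its target. Then $x_{t'}-x_t$ is within $\delta/4$ of $\pm\delta v$, and $\|\lambda(x_t)-v\|\le Cs$. For small $s_0$, inequality (2) gives $D(x_t,x_{t'})\ge c\delta^\gamma$.

In either case, $\|u_t\|+\|x_t-y_t\|$ sums to at least $c\min\{\delta b,M\}$ over the two blocks, where $M=\delta^\gamma$.

**Oblivious adversary.** Here the controller only has to move its *mean*, so we need a different argument. For $x,x'\in B(x_0,2s)$, inequality (2) gives
$$|\langle v,x'-x\rangle|\le\min\{4s,\ C(D^r+sD)\}\le Cs^{1-\gamma}D,\qquad D=D(x,x').$$
For the last step, treat $D\le s^\gamma$ and $D>s^\gamma$ separately.

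By McShane's extension formula followed by clipping, there is $\psi:\mathbb R^d\to[-2s,2s]$ that agrees with $\langle v,x-x_0\rangle$ on $B(x_0,2s)$ and is $Cs^{1-\gamma}$-Lipschitz for $D$. Let $J(x)=4\operatorname{dist}(x,B(x_0,s))$. Outside $B(x_0,2s)$ we have $2s+\|x-x_0\|\le J(x)$. Hence, everywhere,
$$|\psi(x)-\langle v,x-x_0\rangle|\le J(x).$$

Use the costs $\|u\|+z\langle v,x-x_0\rangle+J(x)+H(x)$ with $z\in[-1,1]$. Let $\Psi_t$ and $U_t$ be the means of $\psi(x_t)$ and $\|u_t\|$ given the path of the mixtures. For $t>n_0$,
$$e_t(\mu_t)\ge U_t+|\Psi_t-m_t|-\iota s^2,\qquad|\Psi_{t+1}-\Psi_t|\le Cs^{1-\gamma}U_t .$$

Again consider two blocks between which the reference moves. Either $|\Psi_t-m_t|>\delta/8$ throughout one of them, or $\Psi_t$ moves by at least $3\delta/4$. So $U_t+|\Psi_t-m_t|$ sums to at least $c\min\{\delta b,M\}$ over the two blocks, where now $M=\delta s^{\gamma-1}$.

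**Choice of parameters.** Each block belongs to at most two pairs, and $k^2b\ge T/2$. In both models, Theorem 1 gives
$$\mathcal V_T\ge c_0\min\{\delta T,\ k^2M\}-\iota s^2T-C,\tag{3}$$
where $c_0$ and $C$ do not depend on $s$, $k$ or $T$.

In the adaptive convex case, take $s=s_0$ and $k=\lceil T^{1/(3-\gamma)}\rceil$. Both terms of the minimum have order $T^{(2-\gamma)/(3-\gamma)}$.

In the strongly convex case, take $s=c_1/k$ with $c_1=\min\{s_0,c_0/2\}$, so that $s^2=c_1\delta$. Let $k$ be the least integer with $k^2M\ge\delta T$. Then the right side of (3) is at least $c_0\delta T/2-C$, which has order $T/k^2$.

- In the adaptive model, $k^2M\asymp k^{2-2\gamma}$. So $k\asymp T^{1/(4-2\gamma)}$, and the bound has order $T^{(1-\gamma)/(2-\gamma)}$.
- In the oblivious model, $k^2M\asymp k^{1-\gamma}$. So $k\asymp T^{1/(3-\gamma)}$, and the bound has order $T^{(1-\gamma)/(3-\gamma)}$.

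In all cases $2\le k\le\sqrt T$ for large $T$. Substituting $\gamma=1/r$ gives the exponents in the table.

#### Upper bounds

Form $n=\lfloor T/b\rfloor$ blocks of length $b\ge n_0$. Let $F_i$ be the average of $c_t(\cdot,0)$ over block $i$. At the start of that block, choose $y_i\in K$, steer to it by (G1), and rest. While steering, the input and the distance to $y_i$ are $O(\|y_i-y_{i-1}\|^\gamma)$. Therefore
$$\mathrm{Reg}_T\le b\Big[\sum_iF_i(y_i)-\min_{y\in K}\sum_iF_i(y)\Big]+C\sum_{i\ge2}\|y_i-y_{i-1}\|^\gamma+Cb .\tag{4}$$

**Adaptive adversary.** Choose $y_i$ by projected gradient descent, whose guarantees hold on every sequence.

For convex costs, the step size $n^{-1/2}$ makes the bracket $O(\sqrt n)$ [Zin03]. So (4) is $O(T/\sqrt n+n^{1-\gamma/2})$. Take $n\asymp T^{2/(3-\gamma)}$.

For strongly convex costs, the step sizes $1/(\alpha i)$ make the bracket $O(\log n)$ [HAK07]. So (4) is $O((T/n)\log n+n^{1-\gamma})$. Take $n\asymp T^{1/(2-\gamma)}$.

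**Oblivious adversary.** Take $b=n_0$ and use coupled Gibbs sampling, as in [AKST23]. For $\beta\in(0,1]$ and $\sigma\in[0,1]$, let $p_i^\sigma$ be the density on $K$ proportional to $\exp(-\beta\sum_{j<i}F_j-\beta\sigma F_i)$. Thus $p_i^1=p_{i+1}^0$.

Let $\varrho_i^2$ be the supremum over $\sigma$ of $\mathbb E\|Y-Y'\|^2$, for independent $Y,Y'\sim p_i^\sigma$. Always $\varrho_i\le\operatorname{diam}K$. For strongly convex costs, the Brascamp–Lieb variance inequality [BL76] also gives $\varrho_i^2\le2d/(\alpha\beta(i-1))$. For any bounded $\phi$,
$$\frac{d}{d\sigma}\,\mathbb E_{p_i^\sigma}\phi=-\frac\beta2\,\mathbb E\big[(\phi(Y)-\phi(Y'))(F_i(Y)-F_i(Y'))\big].\tag{5}$$

If $\phi$ is 1-Lipschitz for the metric $\|y-y'\|^\gamma$, then (5) is at most $\beta\varrho_i^{1+\gamma}$ in absolute value. By Kantorovich–Rubinstein duality, we can draw $y_{i+1}\sim p_{i+1}^0$ given $y_i\sim p_i^0$ so that
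$$\mathbb E\|y_{i+1}-y_i\|^\gamma\le\beta\varrho_i^{1+\gamma}.$$
These marginals are correct because the adversary is oblivious.

Next take $\phi=F_i$ in (5). This gives $\mathbb E F_i(y_i)\le\int_0^1\mathbb E_{p_i^\sigma}F_i\,d\sigma+\beta\varrho_i^2$. The integrals telescope to
$$-\frac1\beta\log\frac{1}{\operatorname{vol}K}\int_Ke^{-\beta\sum_iF_i}\ \le\ \min_K\sum_iF_i+\frac{d\log T}\beta+C .$$
The inequality follows by restricting the integral to the copy of $K$ shrunk by a factor $1/T$ toward the minimizer.

The mean of (4) is therefore $O\big(\beta^{-1}\log T+\beta\sum_i\varrho_i^{1+\gamma}\big)$. For convex costs, take $\beta=T^{-1/2}$. For strongly convex costs, the second term is $O(1+(\beta T)^{(1-\gamma)/2})$, and we take $\beta=T^{-(1-\gamma)/(3-\gamma)}$. Finally, rounding the set points to a net of mesh $T^{-r}$ makes the learner's distributions finitely supported, at cost $O(1)$. ∎

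### D.3 Proof of Corollary 3

Let $m_t\in B$ be the mean set point under $\mu_t$. For every reference it is a martingale, so $\sum_t\mathbb E\|m_t-m_{t-1}\|^2\le1$.

Define the depth of mode $j$ at $y$ as $\min\{\rho,\operatorname{dist}(y,B\setminus O_j)\}$. Depth is 1-Lipschitz in $y$, and at every point some mode has depth $\rho$. Fix $\varepsilon\le\rho/8$ and a finite $\varepsilon$-net of $B$. In round $t$ the controller evaluates depths at $m_{t-1}$ and acts as follows.

- It redraws the mode with a probability that depends continuously on the depth of the current mode. This probability is one for depth at most $\rho/4$, and zero for depth at least $\rho/2$. In round one it always draws.
- A newly drawn mode has probability proportional to $(\text{depth}-3\rho/4)_+$.
- It draws $y_t$ from the net with probability proportional to $(2\varepsilon-\|y-m_{t-1}\|)_+$.

The mode in use has depth above $\rho/4$, so $y_t\in O_{j_t}$. The controller is continuous and uses finitely many actions. Its error satisfies
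$$e_t(\mu_t)\le6\varepsilon+\|m_t-m_{t-1}\|+\|m_{t-1}-m_{t-2}\|+\tau\,\mathbb P(j_t\ne j_{t-1}\mid h_{t-1}),$$
where the last two terms are absent for $t=1$. By Cauchy–Schwarz, the increments contribute at most $2\sqrt T$ in expectation.

It remains to count mode changes. Let $\theta_0=0$, and let $\theta_{i+1}$ be the first time after $\theta_i$ at which $\|m_t-m_{\theta_i}\|\ge\rho/8$. These are stopping times. By orthogonality of martingale increments, the expected number of $i\ge1$ with $\theta_i\le T$ is at most $64/\rho^2$.

If the mode is drawn in rounds $t<t'$ and not in between, its depth has fallen from above $3\rho/4$ to below $\rho/2$. Hence $\|m_{t'-1}-m_{t-1}\|>\rho/4$, and some $\theta_i$ lies in $(t-1,t'-1]$. The expected number of mode changes is thus at most $64/\rho^2$. Apply Theorem 1 and let $\varepsilon\to0$. ∎
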